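# Four Labels per Client: Learning the Shared Network in Personalised Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalised federated learning (FL) commonly trains one shared network and one small head per client. For nonlinear networks and noisy class labels, existing guarantees require each local data set to grow with the width of the head or with the target accuracy. We show that no such growth is needed when the heads are integrated out, as in the mixed-effects approach to FL. Each client may have its own direction in feature space and its own unknown increasing link. Under smoothness and non-degeneracy conditions, maximum marginal likelihood recovers the shared network from **four** binary labels per client, whatever the width of the head. The number of clients required is polynomial, and the population of heads may be completely unknown. Four is optimal: with three labels per client, no method is consistent. We also show that eight labelled points identify the network for softmax heads and client-specific input distributions. For logistic heads, four labels yield asymptotically exact posteriors for data sets of every size.

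## 1 Introduction

In cross-device FL, clients are plentiful and the data of each client are scarce. A standard way to personalise is to share a representation $\phi$ with values in $\mathbb R^d$ and to fit a head on every device (Collins et al., 2021). This strategy runs into trouble when a client holds $N\le d$ points. If their features are linearly independent, an unconstrained linear head reproduces any labels, so the quality of the fit says nothing about $\phi$.

Kotelevskii et al. (2022) proposed a different route, called `FedPop`. They treat the heads as random effects, give them a flexible population prior, and maximise the marginal likelihood. They report gains on image classification with only 5 to 25 images per client. Their theory bounds the optimisation error under convexity, which leaves the statistical premise of the method open. *Can a nonlinear network be learned from a bounded number of noisy labels per client, when the population of heads is unknown?*

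There are reasons for doubt. Generalisation bounds for multi-task learning contain a term that decreases only with $N$. Even for noiseless halfspaces on a linear representation, Aliakbarpour et al. (2024) use $d+2$ labels per client and a number of clients exponential in $d$. In short binary panels, common parameters are often not identified at all (Chamberlain, 2010).

**Proposed Approach.** We answer the question positively through a geometric observation. In the correct feature coordinates, the gradients of one client's regression function at any two points are parallel. The squared failure of parallelism has degree four in that function, so its population average is determined by four labels per client. If the clients are diverse, only affine changes of coordinates preserve this property.

**Benefits.** The number of labels per client depends neither on the width nor on the accuracy. The estimator is the `FedPop` maximiser itself. It uses no knowledge of the input distribution, of the links or of the population. Gradients with respect to the inputs appear only in the analysis.

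**Outline and Contributions.** Section 2 describes the model. Section 3 contains four results:

1. identification from four labels, and from eight under softmax heads and client-specific inputs;
2. a polynomial bound on the number of clients in the four-label case, which is our main result;
3. the impossibility of learning from three labels;
4. guarantees for new clients and for uncertainty quantification.

Section 4 discusses earlier work and Section 5 gives examples. All proofs are in the supplement.

## 2 Proposed Approach

**Problem Formulation.** Let $2\le d\le k$ and $L\ge1$. The *fixed effect* is a map $\phi:\mathbb R^k\to\mathbb R^d$ from a class $\Phi$. The *random effect* of a client is a pair $z=(w,\tau)$. Here $w\in\mathbb R^d$ is a unit vector, and $\tau:\mathbb R\to[-1,1]$ is a $\mathrm C^1$ link with $0\le\tau'\le L$. The client draws $N$ independent inputs from a positive density $\mu$ on $\mathbb R^k$. It labels them independently by $y\in\{-1,1\}$, with conditional mean
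$$f(x)=\tau\big(\langle w,\phi(x)\rangle\big).$$
This includes logistic heads with client-specific temperatures, thresholds and label-flip rates.

Random effects are drawn from a population law $\beta$, independently of the inputs. With $\theta=(\phi,\beta)$, the marginal likelihood of a local data set $\mathrm D=(x_j,y_j)_{j\le N}$ is
$$p_\theta(\mathrm D)=\int\prod_{j=1}^N\frac{1+y_j\,\tau(\langle w,\phi(x_j)\rangle)}2\,\beta(\mathrm dz).\tag{1}$$
We observe $b\ge2$ independent data sets generated under $\theta^\star=(\phi^\star,\beta^\star)$, with $\phi^\star\in\Phi$. Since heads can absorb an affine map, the error of a representation is
$$\mathcal E(\phi)=\inf_{A\in\mathbb R^{d\times d},\,a\in\mathbb R^d}\mathbb E\|\phi^\star(X)-A\phi(X)-a\|^2,\qquad X\sim\mu .$$

**Estimator.** Take $N=4$. Let $\mathsf B$ be any family of priors containing $\beta^\star$, possibly the family of all priors, and put $\Theta=\Phi\times\mathsf B$. We study any estimator $\hat\theta=(\hat\phi,\hat\beta)\in\Theta$ such that
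$$\frac1b\sum_{i=1}^b\log p_{\hat\theta}(\mathrm D_i)\ge\sup_{\theta\in\Theta}\frac1b\sum_{i=1}^b\log p_\theta(\mathrm D_i)-\varepsilon_{\rm opt}.\tag{2}$$
This is the `FedPop` objective with a flat hyperprior, solved to accuracy $\varepsilon_{\rm opt}$.

**Several Classes and Client-Specific Inputs.** We also consider an *extended model*, in which a client draws its points $(x,y)\in\mathbb R^k\times[S]$ from the density
$$q_y(x)=\nu(x)\,\frac{\exp(\langle u_y,\phi(x)\rangle+c_y)}{\sum_{y'}\exp(\langle u_{y'},\phi(x)\rangle+c_{y'})}.\tag{3}$$
The random effect is now $(\nu,(u_y,c_y)_{y\le S})$. The input density $\nu$ is positive and $\mathrm C^1$, and it may depend on the head in any way. In each population, $\nu$, $\nabla\nu$ and the $u_y$ are uniformly bounded. In this model, $w$ denotes $u_y-u_{y'}$ for a uniformly drawn pair $y\ne y'$.

## 3 Theoretical Guarantees

We write $\|u\wedge v\|^2=\|u\|^2\|v\|^2-\langle u,v\rangle^2$, which vanishes exactly when $u$ and $v$ are parallel. The Jacobian of $\phi$ is $D\phi$, and $\sigma_d$ denotes the $d$-th singular value.

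**Identification.** A population is *diverse* if the only matrices $M$ with $Mw\wedge w=0$ almost surely are the multiples of the identity. Some such condition is necessary. If every $w$ were a coordinate vector, the links could absorb increasing transformations of the individual features.

**Theorem 1.** *Let $\beta^\star$ be diverse, and let $\phi$ and $\phi^\star$ be Lipschitz. Assume one of the following:*

- *both maps are $\mathrm C^1$, and $\{\operatorname{rank}D\phi^\star=d\}$ is connected and dense;*
- *both maps are affine on finitely many polyhedra covering $\mathbb R^k$, and $D\phi^\star$ has rank $d$ almost everywhere.*

*Then $\phi^\star=A\phi+a$, with $A$ invertible, in each of the following cases.*

*(i) In model (1), $\tau'>0$ under $\beta^\star$, and $\theta$ and $\theta^\star$ give the same law to four labelled points.*

*(ii) In model (3), $\theta$ and $\theta^\star$ give the same law to eight labelled points.*

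**Non-Asymptotic Bounds.** The proof of Theorem 1 evaluates derivatives of moments at single points. A direct quantitative version would therefore suffer from the curse of dimensionality. We avoid this in model (1) under the following assumptions.

**H1.** $\mu=e^{-U}$ with $U\in\mathrm C^\infty(\mathbb R^k)$ and $\|\nabla^2U\|\le L$. In addition, $\operatorname{Var}g(X)\le L\,\mathbb E\|\nabla g(X)\|^2$ for every Lipschitz $g$.

**H2.** Every $\phi\in\Phi$ is differentiable, $\|D\phi\|\le L$, and $D\phi$ is $L$-Lipschitz.

The next two assumptions concern only the true parameter.

**H3.** There is $r\ge1$ such that, for all $t>0$ and $(X,z)\sim\mu\otimes\beta^\star$,
$$\mathbb P\big(\sigma_d(D\phi^\star(X))\le1/t\big)\le(L/t)^r,\qquad\mathbb P\big(\tau'(\langle w,\phi^\star(X)\rangle)\le1/t\big)\le(L/t)^r.$$

**H4.** Under $\beta^\star$, $\mathbb E\|Mw\wedge w\|^2\ge\|M\|_{\rm F}^2/L$ for every $M\in\mathbb R^{d\times d}$ with zero trace.

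We use two measures of complexity.

- $\mathcal H_\Phi=\log|\Phi_0|$, where $\Phi_0\subset\Phi$ is a finite net. Every $\phi\in\Phi$ must satisfy $\|\phi-\phi_0\|\le e$ pointwise for some $\phi_0\in\Phi_0$, where $e$ is a fixed function with $\mathbb Ee(X)\le1/(Lb)$.
- $\mathcal H_\Theta=\log|\mathcal P|$, where $\mathcal P$ is a finite set of upper brackets. Every $p_\theta$ must lie below some $\bar p\in\mathcal P$, and each $\bar p$ must satisfy $\mathbb E\sum_{y\in\{\pm1\}^4}\bar p(X_{1:4},y)\le1+1/b$.

For models that are Lipschitz in finitely many bounded parameters, both are at most the number of parameters times a logarithmic factor.

**Theorem 2.** *There are universal constants $C,C_0$ with the following property. Assume H1–H4 with $r>C_0$, and let $\hat\theta$ satisfy (2). Let $\eta$ be either of*
$$\varepsilon_{\rm opt}^{1/2}+\Big(\frac{\mathcal H_\Phi+d\log b}{b}\Big)^{1/8}\qquad\text{or}\qquad\varepsilon_{\rm opt}^{1/2}+\Big(\frac{\mathcal H_\Theta+1}{b}\Big)^{1/2}.$$
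*If $\eta\le1$, then*
$$\mathbb E\,\mathcal E(\hat\phi)\le C\,(Lk)^{C_0}\,\eta^{\,1-C_0/r}.$$

The first choice of $\eta$ does not involve $\mathsf B$. Thus, for $r\ge2C_0$ and negligible $\varepsilon_{\rm opt}$, error $\varepsilon$ is reached with a completely unrestricted prior once
$$b\ge(\mathcal H_\Phi+d\log b)\cdot\mathrm{poly}(Lk/\varepsilon).$$
For a parametric prior, the exponent of $b$ approaches $-1/2$ as $r$ grows. In the examples of Section 5, H3 holds for every $r$.

**Lower Bound.** The number four cannot be reduced.

**Theorem 3.** *Let $2\le d\le k$, $r\ge1$, $L=4de^{2r}$ and $\mu=\mathrm N(0,\mathrm I_k)$. There are two parameters, each satisfying H2–H4 and the assumptions on $\theta^\star$ in Theorem 1(i), that give the same law to three labelled points. For $N\le3$ and any $b$, every estimator of a $d$-dimensional representation has $\mathbb E\,\mathcal E(\hat\phi)\ge cd$ under one of them, where $c>0$ is universal.*

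**New Clients and Uncertainty Quantification.** A new client pays only for its own head. For logistic heads, training on four-label clients also recovers the posterior of clients that hold much more data.

**Corollary 4.** *Assume the conditions of Theorem 2.*

*(i) A new client with $n$ labels fits $\hat f$ by least squares over the $[-1,1]$-valued nondecreasing functions of a linear form in $\hat\phi$. Then*
$$\mathbb E\|\hat f-f\|_{\mathrm L^2(\mu)}^2\le L^2\,\mathbb E\,\mathcal E(\hat\phi)+C\sqrt{d\log(n+1)/n}.$$

*(ii) Suppose that all priors in $\mathsf B$ are supported on heads $f=\tanh\langle u,\phi\rangle$ with $\|u\|\le L$, and that $\|\phi(0)\|\le L$ on $\Phi$. Let $b\to\infty$ with $\mathcal H_\Phi/b\to0$ and $\varepsilon_{\rm opt}\to0$. For every fixed data set of any size, the posterior law of $f$ under $\hat\theta$ converges weakly, in probability, to its posterior law under $\theta^\star$. Here functions carry the topology of locally uniform convergence.*

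## 4 Related Works

**Personalised FL and Meta-Learning.** Table 1 summarises the closest results. Maurer et al. (2016) and Tripuraneni et al. (2020) cover nonlinear representations. They fit every head, and their bounds retain a term of order $N^{-1/2}$ as $b\to\infty$.

For linear representations, spectral methods work with two observations per client (Duchi et al., 2022; Niu et al., 2024), and Cai et al. (2026) study the sharp rates. These methods estimate a subspace of the input space, so nonlinear changes of feature coordinates do not arise.

Aliakbarpour et al. (2024) asked for the least number of samples per task that permits meta-learning. Their answer, $d+2$, concerns noiseless halfspaces under arbitrary input distributions. The two settings are not nested. Theorem 1(ii) shows, however, that client-specific inputs do not by themselves force $N$ to grow with $d$.

*Table 1. Labels per client and number of clients sufficient for error $\varepsilon$.*

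| Work | Representation | Labels | Per client | Clients |
|---|---|---|---|---|
| Maurer et al.; Tripuraneni et al. | nonlinear | noisy | $\mathrm{poly}(d/\varepsilon)$ | polynomial |
| Duchi et al.; Niu et al. | linear | noisy | $2$ | polynomial |
| Aliakbarpour et al. | linear | noiseless | $d+2$ | $k\,\varepsilon^{-O(d)}$ |
| Aliakbarpour et al. | linear | agnostic | $\tilde O(d/\varepsilon^2)$ | polynomial |
| Theorems 2 and 3 | nonlinear, H1–H4 | noisy, unknown links | **4**, optimal | polynomial |

**Mixed-Effects Models.** Maximising the likelihood over all mixing laws goes back to Kiefer and Wolfowitz (1956), who assume identification. For short nonlinear panels, Dhaene and Weidner (2023) construct approximate moment conditions, because exact ones often do not exist.

Vandermeulen and Scott (2019) prove that four observations per group determine a finite mixture with linearly independent components. We share with them the use of a square with vanishing mean. Our mixtures may be continuous and linearly dependent, and we identify $\phi$ without identifying $\beta$. Roeder et al. (2021) establish linear identifiability of representations when whole conditional distributions are known.

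**Tools.** Recovering an index direction by integration by parts is the average-derivative method of Stoker (1986). Diaconis and Shahshahani (1984) describe ridge functions through their derivatives. The last step of Theorem 1 is a local relative of the fundamental theorem of affine geometry. Lemma S3 follows the duality method used for weighted Korn inequalities (Carrapatoso et al., 2022). The likelihood bounds of Lemma S4 use standard arguments (Wong and Shen, 1995).

## 5 Examples

We check the assumptions in some standard cases.

**Inputs.** H1 holds for Gaussian laws and, more generally, for smooth strongly log-concave laws with bounded $\nabla^2U$. The estimator uses the inputs only through $\phi(x)$. If $x=g(\xi)$ for an unobserved $\xi$ satisfying H1, the results therefore apply with the assumptions placed on $\phi\circ g$.

**Networks.** H2 holds for networks with bounded weights whose activations have bounded first and second derivatives. The first part of H3 holds for all $r$ when $\sigma_d(D\phi^\star)\ge1/L$. This covers networks with nonincreasing widths, full-rank weights and activation slopes bounded below. Section S4 treats saturating $\tanh$ features.

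**Heads.** Let $\tau(s)=\alpha\tanh(\lambda s+c)$, with $\alpha\in[1/K,1]$, $\lambda\in[1/K,K]$ and $|c|\le K$. Then $\tau'(s)\ge K^{-2}e^{-2K(1+|s|)}$. If $\mu$ is standard Gaussian and $\phi^\star$ is centred and 1-Lipschitz, then $\langle w,\phi^\star(X)\rangle$ is 1-sub-Gaussian. The second part of H3 follows for every $r$, with $L$ depending only on $K$ and $r$.

**Populations.** For $w$ uniform on the sphere and $\operatorname{tr}M=0$,
$$\mathbb E\|Mw\wedge w\|^2\ge\Big(\frac1d-\frac2{d(d+2)}\Big)\|M\|_{\rm F}^2=\frac{\|M\|_{\rm F}^2}{d+2}.$$
H4 also holds with some finite $L$ whenever the population gives mass to $d+1$ directions in general position.

## 6 Conclusion

Integrating out the heads allows a shared nonlinear network to be learned from clients that are far too small to fit a head. With unknown increasing links, the threshold is exactly four labels per client, and polynomially many clients suffice.

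The guarantees are statistical and assume a well-specified model. They do not show that (2) can be solved efficiently, and the constant $C_0$ is large and has not been optimised. For the extended model we prove identification only, and we do not know whether eight is optimal. Theorem 3 uses client-specific links, so fewer than four labels might suffice for a known logistic link.

---

# SUPPLEMENTARY MATERIAL

**Notations and conventions.** Matrix norms are operator norms unless marked F, and $\|\cdot\|_2$ is the norm of $\mathrm L^2(\mu)$ or of its powers. The inputs $X,X',X_1,\dots$ are independent with law $\mu$. We compare $\theta^\star$ with a candidate $\theta=(\phi,\beta)$, and write $J=D\phi^\star$ and $\hat J=D\phi$. Averages over a client drawn from the two models are $\mathbb E_\star$ and $\mathbb E_\theta$.

The inner product of bivectors is
$$\langle u\wedge v,u'\wedge v'\rangle=\langle u,u'\rangle\langle v,v'\rangle-\langle u,v'\rangle\langle v,u'\rangle,$$
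and $\|Mu\wedge Mv\|\le\|M\|^2\|u\wedge v\|$.

In model (1), define for $n\le N$
$$m_n^\theta(x_{1:n})=\mathbb E_\theta\prod_{j\le n}f(x_j)=\sum_{y}y_1\cdots y_n\,p_\theta(x_{1:N},y).\tag{S1}$$
Conversely, expanding the product in (1) shows that $m_1^\theta,\dots,m_N^\theta$ determine $p_\theta$.

## S1 Identification

*Proof of Theorem 1.* In the $\mathrm C^1$ case, let $\mathsf O=\{\operatorname{rank}J=d\}$. In the piecewise affine case, let $\mathsf O$ be the union of the open cells of a hyperplane arrangement on which both maps are affine.

We attach a vector field $G$ on $\mathsf O$ to each client. In case (i), $G=\nabla f$. In case (ii), $G=q_{y'}\nabla q_y-q_y\nabla q_{y'}$ for the random pair $(y,y')$. In both cases,
$$G(x)=\gamma(x)\,D\phi(x)^\top w,$$
with $\gamma=\tau'(\langle w,\phi\rangle)$ and $\gamma=q_yq_{y'}$ respectively. Under $\theta^\star$, the same formula holds with $\phi^\star$, and $\gamma>0$.

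The moments of $f$ of order at most four, or of $q$ of order at most eight, agree almost everywhere under the two models. By continuity they agree everywhere. Since gradients are uniformly bounded, we may differentiate once in each argument under the expectation. Hence the second and fourth mixed moments of $G$ at points of $\mathsf O$ agree.

Fix $x\in\mathsf O$ and $e\in\ker\hat J(x)$. Then $\mathbb E_\theta\langle e,G(x)\rangle^2=0$, so $\langle w,J(x)e\rangle=0$ almost surely under $\beta^\star$. Diversity, applied to $M=Je(Je)^\top$, gives $J(x)e=0$. As $J(x)$ has rank $d$, the two kernels coincide. Therefore
$$J=B^\top\hat J,\qquad\text{where }\hat R=(\hat J\hat J^\top)^{-1}\hat J\text{ and }B=\hat RJ^\top\text{ is invertible.}$$

Fix $x_0\in\mathsf O$. Under $\theta$ we have $\hat RG=\gamma w$, so the quartic $\|\hat R(x)G(x)\wedge\hat R(x_0)G(x_0)\|^2$ vanishes. Its mean under $\theta^\star$ must vanish too, and there $\hat RG=\gamma Bw$. Thus $B(x)w\wedge B(x_0)w=0$ almost surely. By diversity, $B(x)$ is a nonzero multiple of $B(x_0)$. Setting $\psi=B(x_0)^\top\phi$, we obtain $D\psi=\rho J$ on $\mathsf O$ for a nonvanishing scalar function $\rho$.

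In the $\mathrm C^1$ case, complete $\phi^\star$ locally to a coordinate system $(\xi_1,\dots,\xi_k)$ on a box. Then $\partial\psi_i/\partial\xi_j=\rho\mathbf 1_{i=j}$. Taking $i=1$ shows that $\rho$ depends only on $\xi_1$, and taking $i=2$ shows that it depends only on $\xi_2$. So $\rho$ is locally constant, and hence constant on $\mathsf O$.

In the piecewise affine case, $\rho$ is constant on each cell. Along a facet shared by two cells, the tangential derivatives of $\psi$ and of $\phi^\star$ agree on both sides. Those of $\phi^\star$ have rank at least $d-1\ge1$, so the two constants are equal.

In both cases $\psi-\rho\phi^\star$ is constant on $\mathbb R^k$, by continuity. ∎

## S2 Stability analysis

### S2.1 Preliminaries

Take $N=4$ and fix $t\ge Lk$. We write $u\lesssim v$ if $u\le t^Cv$ for a universal $C$. Since $t\ge2$, this notation absorbs numerical constants and powers of $L$, $d$ and $k$. A function, vector field or matrix field is *tame* if its supremum and its Lipschitz constant are both $\lesssim1$. Define
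$$\Delta^2=\mathbb E\Big(\sum_y|p_\theta-p_{\theta^\star}|(X_{1:4},y)\Big)^2,\qquad\pi=2(L/t)^r,\qquad\kappa=\Delta+\pi .$$

**Integration by parts.** For a vector field $V$, put $\delta V=\langle\nabla U,V\rangle-\operatorname{div}V$. For Lipschitz $g$,
$$\mathbb E\langle V,\nabla g\rangle=\mathbb E[g\,\delta V],\qquad\mathbb E(\delta V)^2=\mathbb E\operatorname{tr}\big((DV)^2\big)+\mathbb E\langle V,\nabla^2U\,V\rangle.\tag{S2}$$
These identities follow by integration by parts for $V\in\mathrm C_c^\infty$. By H1, they extend to bounded Lipschitz $V$ by truncation and mollification.

Let $\ell_V(f)=\mathbb E_X\langle V,\nabla f\rangle$. By (S2),
$$\mathbb E_\theta\prod_{j\le n}\ell_{V_j}(f)=\mathbb E\Big[m_n^\theta(X_{1:n})\prod_{j\le n}\delta V_j(X_j)\Big].$$
By (S1), $\|m_n^\theta-m_n^{\theta^\star}\|_2\le\Delta$ for $n\le4$. For tame $V_1,\dots,V_n$, the Cauchy–Schwarz inequality therefore gives
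$$\Big|\mathbb E_\theta\prod_{j\le n}\ell_{V_j}(f)-\mathbb E_\star\prod_{j\le n}\ell_{V_j}(f)\Big|\le\Delta\prod_{j\le n}\|\delta V_j\|_2\lesssim\Delta.\tag{S3}$$

**Truncated inverses.** Let $s=t^{-13}$, and define
$$\chi=\min\{1,(2t\,\sigma_d(J)-1)_+\},\qquad R=\chi\,(JJ^\top)^{-1}J,$$
$$\hat\chi=\min\{1,(2\sigma_d(\hat J)/s-1)_+\},\qquad\hat R=\hat\chi\,(\hat J\hat J^\top)^{-1}\hat J,\qquad B=\hat RJ^\top.$$
The matrices $R$ and $\hat R$ are zero where their cut-offs vanish. All these fields are tame. Indeed, $\sigma_d$ is 1-Lipschitz, and inverses are taken only where it is at least $1/(2t)$ or $s/2$. Moreover,
$$RJ^\top=\chi\mathrm I_d,\qquad\hat R\hat J^\top=\hat\chi\mathrm I_d,\qquad\|R\|\le2t.$$

**Recovering the direction.** Let $v(f)=\mathbb E_X[R\nabla f]\in\mathbb R^d$. For a true client, $\nabla f=\gamma J^\top w$ with $\gamma=\tau'(\langle w,\phi^\star\rangle)\ge0$. Hence
$$v(f)=\bar\gamma\,w,\qquad\bar\gamma=\mathbb E_X[\chi\gamma].$$
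By H3, $\mathbb P(\chi\gamma<1/t)\le\pi$. If $\bar\gamma<1/(2t)$, then $\chi\gamma<1/t$ on more than half of the inputs. Markov's inequality gives $\mathbb P(\bar\gamma<1/(2t))\le2\pi$. Thus, under $\theta^\star$, every $F(z,X,X')$ with values in $[0,K]$ satisfies
$$\mathbb EF\le2t^2\,\mathbb E[\bar\gamma\,\gamma(X)F]+3\pi K,\qquad\mathbb EF\le4t^4\,\mathbb E[\bar\gamma^2\gamma(X)\gamma(X')F]+4\pi K.\tag{S4}$$
Finally, H4 applied to $M=e'e^\top$, for orthogonal unit vectors $e$ and $e'$, gives
$$\mathbb E_\star[ww^\top]\succeq\mathrm I_d/L.\tag{S5}$$

### S2.2 Main Result

**Theorem S1.** *Assume H1–H4. There is a universal $C_0$ such that, for every $\phi$ obeying the bounds in H2, every prior $\beta$ and every $t\ge Lk$,*
$$\mathcal E(\phi)\le t^{C_0}\big(\Delta+2(L/t)^r\big).$$

*Proof.* Taking $A=0$ and using H1 gives $\mathcal E(\phi)\le dL^3\lesssim1$. We may therefore assume $\kappa\le t^{-C'}$, with a universal $C'$ as large as needed.

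By Lemmata S1 and S2 below and H3, the function
$$x_0\mapsto\|(J-B^\top\hat J)(x_0)\|_{\rm F}^2+\mathbb E\|B(X)w\wedge B(x_0)w\|^2+\mathbf 1\{\sigma_d(J(x_0))\le1/t\}$$
has mean $\lesssim\kappa$. Choose $x_0$ at which it is at most its mean, and put $B_0=B(x_0)$. Then $\sigma_d(J(x_0))>1/t$ and $\sigma_d(B_0^\top\hat J(x_0))\ge1/(2t)$. Hence $B_0$ is invertible, with $\|B_0^{-1}\|\le2tL$, and
$$\mathbb E\|B_0^{-1}B(X)w\wedge w\|^2\lesssim\kappa.$$

Let $\lambda=\operatorname{tr}(B_0^{-1}B)/d$, so that $|\lambda|\lesssim1$. Applying H4 for each $x$ to $B_0^{-1}B(x)-\lambda(x)\mathrm I_d$ gives $\mathbb E\|B-\lambda B_0\|_{\rm F}^2\lesssim\kappa$. Put $\psi=B_0^\top\phi$. Together with Lemma S1, this yields
$$\mathbb E\|J-\lambda D\psi\|_{\rm F}^2\lesssim\kappa.$$

The set $\mathsf G=\{\sigma_d(J)>1/t,\ \|J-\lambda D\psi\|_{\rm F}\le1/(2t)\}$ has $\mu(\mathsf G^{\rm c})\lesssim\kappa$. On $\mathsf G$ we have $|\lambda|\,\|D\psi\|\ge1/(2t)$, so $1/|\lambda|\lesssim1$. Set $\rho=1/\lambda$ on $\mathsf G$ and $\rho=1$ elsewhere. Then
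$$|\rho|+1/|\rho|\lesssim1,\qquad\mathbb E\|D\psi-\rho J\|_{\rm F}^2\lesssim\kappa.$$

Lemma S3 gives $\operatorname{Var}\rho\lesssim\kappa$. The mean $\bar\rho$ satisfies $\bar\rho^2=\mathbb E\rho^2-\operatorname{Var}\rho$, so $1/|\bar\rho|\lesssim1$. Therefore $\mathbb E\|J-D\psi/\bar\rho\|_{\rm F}^2\lesssim\kappa$. The Poincaré inequality in H1, applied to each coordinate of $\phi^\star-\psi/\bar\rho$, completes the proof. ∎

### S2.3 Supporting Lemmata

The first lemma uses two labels. It shows that the candidate Jacobian is rarely degenerate and has nearly the correct row space.

**Lemma S1.** $\mathbb E\|J-B^\top\hat J\|_{\rm F}^2\lesssim\kappa$.

*Proof.* For a tame symmetric field $0\preceq Q\preceq\mathrm I_k$, let
$$T_Q(f)=\big\langle v(f),\mathbb E_X[JQ\nabla f]\big\rangle.$$
This is a sum of $d$ products of two functionals $\ell_V$ with tame $V$. For a true client, $T_Q(f)=\bar\gamma\,\mathbb E_X[\gamma\,w^\top JQJ^\top w]$. By (S5), (S4) and (S3),
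$$\mathbb E\operatorname{tr}(JQJ^\top)\le2t^3\,\mathbb E_\theta T_Q(f)+t^C\kappa.\tag{S6}$$

First take $Q_1=(1-\hat\chi)P$, where $P=s^2(s^2\mathrm I_k+\hat J^\top\hat J)^{-1}$. Wherever $\hat\chi<1$, the matrix $\hat J^\top\hat J$ has at least $k-d+1$ eigenvalues below $s^2$. If also $\sigma_d(J)>1/t$, the span of the corresponding eigenvectors meets the row space of $J$ in a unit vector $e$. Then $P\succeq ee^\top/2$, so $\operatorname{tr}(JPJ^\top)\ge\|Je\|^2/2\ge1/(2t^2)$. Hence
$$\mathbb E\operatorname{tr}(JQ_1J^\top)\ge\frac{\mathbb E(1-\hat\chi)-\pi}{2t^2}.$$

For a candidate client, $\nabla f=\hat\gamma\hat J^\top w$ with $0\le\hat\gamma\le L$. We have $\|v(f)\|\le2tL^2$ and $\|P\hat J^\top\|\le s/2$, so $|T_{Q_1}(f)|\le t^5s\,\mathbb E(1-\hat\chi)$. Substituting in (S6), and enlarging $C$,
$$\mathbb E(1-\hat\chi)\le4t^{10}s\,\mathbb E(1-\hat\chi)+t^C\kappa.$$
Since $4t^{10}s\le1/2$, it follows that $\mathbb E(1-\hat\chi)\lesssim\kappa$.

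Next take $Q_2=\hat\chi\mathrm I_k-\hat J^\top\hat R$, which is $\hat\chi$ times the orthogonal projector onto $\ker\hat J$. Then $T_{Q_2}$ vanishes for every candidate client. Since $Q_2^2\preceq Q_2$, (S6) gives $\mathbb E\|JQ_2\|_{\rm F}^2\lesssim\kappa$. The claim follows from the identity
$$J-B^\top\hat J=(1-\hat\chi)J+JQ_2.\qquad∎$$

The second lemma is where four labels are needed. Squaring $\hat R\nabla f(x)\wedge\hat R\nabla f(x')$ would require two labels at the same input. We replace one of the two factors by a nonnegative multiple of itself, built from the averaged quantity $v(f)$.

**Lemma S2.** *With $w$ drawn from $\beta^\star$, $\ \mathbb E\|B(X)w\wedge B(X')w\|^2\lesssim\kappa$.*

*Proof.* Put $g_f=\hat R\nabla f$ and
$$T(f)=\mathbb E_{X,X'}\big\langle B(X)v(f)\wedge B(X')v(f),\ g_f(X)\wedge g_f(X')\big\rangle.$$
By independence of $X$ and $X'$, we have $T=(\operatorname{tr}\Sigma)^2-\operatorname{tr}(\Sigma^2)$, where
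$$\Sigma_{ij}=\sum_{l=1}^dv_l(f)\,\mathbb E_X\big[B_{jl}\,(\hat R\nabla f)_i\big].$$
So $T$ is a signed sum of $2d^4$ products of four functionals $\ell_V$ with tame $V$. By (S3), $|\mathbb E_\star T-\mathbb E_\theta T|\lesssim\Delta$.

For a candidate client, $g_f=\hat\chi\hat\gamma\,w$ has a fixed direction, so $T(f)=0$. For a true client, $g_f=\gamma Bw$ and $v(f)=\bar\gamma w$, so
$$T(f)=\bar\gamma^2\,\mathbb E_{X,X'}\big[\gamma(X)\gamma(X')\,\|B(X)w\wedge B(X')w\|^2\big].$$
The second inequality in (S4), with $K\lesssim1$, gives the result. ∎

The last lemma shows that a scalar factor between two Jacobians must be nearly constant. It uses $d\ge2$.

**Lemma S3.** *Let $\psi:\mathbb R^k\to\mathbb R^d$ have a bounded Lipschitz Jacobian, and let $\rho$ be measurable with $|\rho|\lesssim1$. Then*
$$\operatorname{Var}\rho\lesssim\mathbb E\|D\psi-\rho J\|_{\rm F}^2+\pi.$$

*Proof.* For $\zeta\in\mathrm C_c^\infty$, write $\mathcal L\zeta=\delta\nabla\zeta$. By (S2) and H1,
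$$\|\nabla\zeta\|_2^2=\mathbb E[(\zeta-\mathbb E\zeta)\mathcal L\zeta]\le\sqrt L\,\|\nabla\zeta\|_2\|\mathcal L\zeta\|_2,\qquad\mathbb E\|\nabla^2\zeta\|_{\rm F}^2\le\|\mathcal L\zeta\|_2^2+L\|\nabla\zeta\|_2^2.$$
Using (S2) once more, every tame $k\times k$ field $M$ satisfies
$$\|\delta(M\nabla\zeta)\|_2\lesssim\|\mathcal L\zeta\|_2.\tag{S7}$$

Let $J_i$ and $R_i$ be the rows of $J$ and $R$, viewed as column vectors, so that $\langle R_i,J_j\rangle=\chi\mathbf 1_{i=j}$. Define
$$V_2=\langle\nabla\zeta,J_1\rangle R_1,\qquad V_1=\chi\nabla\zeta-V_2,\qquad\Omega_i=V_iR_i^\top-R_iV_i^\top\quad(i=1,2).$$
Then $\langle V_i,J_i\rangle=0$, so $\Omega_1J_1+\Omega_2J_2=\chi^2\nabla\zeta$.

Let $W_i$ be the vector obtained by applying $\delta$ to each column of $\Omega_i$. By (S7), $\|W_i\|_2\lesssim\|\mathcal L\zeta\|_2$. Since $\Omega_i$ is antisymmetric and Hessians are symmetric, every $g$ with a Lipschitz gradient satisfies
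$$\delta(\Omega_i\nabla g)=\langle W_i,\nabla g\rangle\quad\text{almost everywhere.}$$
Taking $g=\psi_i$ gives $\mathbb E\langle W_i,\nabla\psi_i\rangle=0$. Taking $g=\phi_i^\star$ gives $\sum_{i\le2}\langle W_i,J_i\rangle=\delta(\chi^2\nabla\zeta)$. Therefore
$$\mathbb E[\rho\,\mathcal L\zeta]=\sum_{i=1}^2\mathbb E\langle W_i,\rho J_i-\nabla\psi_i\rangle+\mathbb E\big[\rho\,\delta\big((1-\chi^2)\nabla\zeta\big)\big].$$
The last integrand vanishes on the open set $\{\sigma_d(J)>1/t\}$, whose complement has probability at most $\pi$. By Cauchy–Schwarz and (S7),
$$|\mathbb E[\rho\,\mathcal L\zeta]|^2\lesssim\big(\mathbb E\|D\psi-\rho J\|_{\rm F}^2+\pi\big)\,\|\mathcal L\zeta\|_2^2.$$

It remains to check that $\mathcal L(\mathrm C_c^\infty)$ is dense among the mean-zero functions of $\mathrm L^2(\mu)$. If $g\in\mathrm L^2(\mu)$ is orthogonal to it, then $\mathcal Lg=0$ in the sense of distributions, and $g$ is smooth by elliptic regularity. Integration by parts gives $\mathbb E\|\nabla(\zeta g)\|^2=\mathbb E[g^2\|\nabla\zeta\|^2]$ for all $\zeta\in\mathrm C_c^\infty$. Take cut-offs equal to one on growing balls, with gradients tending uniformly to zero. This shows that $g$ is constant. ∎

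## S3 Application to the marginal likelihood estimator

### S3.1 Proof of Theorem 2

Write $\mathsf h^2(p)=\mathbb E\sum_y(\sqrt p-\sqrt{p^\star})^2(X_{1:4},y)$, where $p^\star=p_{\theta^\star}$, and let $\hat p=p_{\hat\theta}$. By Cauchy–Schwarz, $\Delta\le2\mathsf h(p_\theta)$.

Let $P_b$ and $P$ be the empirical and true laws of a data set. For a function class $\mathcal F$, let $\mathfrak R(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}b^{-1}\sum_i\varsigma_iF(\mathrm D_i)$, with independent uniform signs $\varsigma_i$. We use three textbook facts (Shalev-Shwartz and Ben-David, 2014, Chapters 6 and 26).

- If $g$ is $K$-Lipschitz, then $\mathbb E\sup_{F\in\mathcal F}(P_b-P)(g\circ F)\le2K\,\mathfrak R(\mathcal F)$.
- Mixtures of indicators that take at most $n$ patterns on the sample have $\mathfrak R\le\sqrt{2\log n/b}$.
- Affine halfspaces of $\mathbb R^d$ take at most $(b+1)^{d+1}$ patterns on $b$ points.

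**Lemma S4.** *Let $\bar{\mathfrak R}=\sqrt{2(\mathcal H_\Phi+4(d+1)\log(b+1))/b}+2/b$. Then*
$$\mathbb E\,\mathsf h^2(\hat p)\le2\varepsilon_{\rm opt}+\min\big\{100\,\bar{\mathfrak R}^{1/2},\ 4(\mathcal H_\Theta+1)/b\big\}.$$

*Proof. First bound.* The function $(1+\tau)/2$ is the distribution function of a threshold in $[-\infty,\infty]$. Hence $p_\theta$ is a mixture of the indicators
$$\prod_{j\le4}\mathbf 1\{y_j=\operatorname{sign}(\langle w,\phi(x_j)\rangle-c_j)\}.$$
For $\phi\in\Phi_0$, these take at most $|\Phi_0|(b+1)^{4(d+1)}$ patterns. Replacing $\phi$ by its net point changes $p_\theta$ by at most $\frac L2\sum_je(x_j)$, whose mean is at most $2/b$. Thus $\mathfrak R(\{p_\theta\})\le\bar{\mathfrak R}$.

For $\alpha>0$, (2) gives
$$-\varepsilon_{\rm opt}\le P_b\log\frac{\hat p+\alpha}{p^\star+\alpha}+P_b\frac\alpha{p^\star}.$$
The last term has mean at most $16\alpha$. Replacing $P_b$ by $P$ in the first term costs at most $2\bar{\mathfrak R}/\alpha$ in expectation. Using $\log u\le2(\sqrt u-1)$,
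$$P\log\frac{\hat p+\alpha}{p^\star+\alpha}\le P\log\frac{\hat p+\alpha}{p^\star}\le16\alpha-\mathsf h^2(\hat p+\alpha).$$
Also $\mathsf h^2(\hat p)\le2\mathsf h^2(\hat p+\alpha)+32\alpha$. Altogether,
$$\mathbb E\,\mathsf h^2(\hat p)\le2\varepsilon_{\rm opt}+96\alpha+4\bar{\mathfrak R}/\alpha,$$
and we take $\alpha=\bar{\mathfrak R}^{1/2}$.

*Second bound.* Every $\bar p\in\mathcal P$ satisfies $P\sqrt{\bar p/p^\star}\le1+1/(2b)-\mathsf h^2(\bar p)/2$. Therefore
$$\mathbb E\sum_{\bar p\in\mathcal P}\exp\Big\{\frac b2\mathsf h^2(\bar p)+\frac b2P_b\log\frac{\bar p}{p^\star}\Big\}\le e^{\mathcal H_\Theta+1/2}.$$
Keep only a bracket $\bar p\ge\hat p$, and use (2) and Jensen's inequality. This gives $\mathbb E\,\mathsf h^2(\bar p)\le\varepsilon_{\rm opt}+(2\mathcal H_\Theta+1)/b$. Finally, $\mathsf h^2(\hat p)\le2\mathsf h^2(\bar p)+2/b$. ∎

For either choice of $\eta\le1$, Lemma S4 gives $\mathbb E\Delta\le C\eta$ at $\theta=\hat\theta$. Apply Theorem S1 with $t=Lk\,\eta^{-1/r}$, for which $(L/t)^r\le\eta$, and take expectations. This proves Theorem 2. ∎

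### S3.2 Proof of Corollary 4

(i) For any $A$ and $a$, the function $\tau(\langle w,A\hat\phi+a\rangle)$ belongs to the client's class. The approximation error is therefore at most $L^2\mathcal E(\hat\phi)$. Up to an affine rescaling, the class consists of mixtures of halfspace indicators in $\hat\phi$. The squared loss is 4-Lipschitz on $[-1,1]$, so the three facts above bound the estimation error by $C\sqrt{d\log(n+1)/n}$.

(ii) By Lemma S4, $\Delta\to0$ in probability. The likelihood of a fixed data set is a bounded continuous function of $f$, and it is positive for logistic heads. It thus suffices to show that the prior law of $f$ converges along any deterministic sequence of parameters with $\Delta\to0$.

By the Arzelà–Ascoli theorem and weak compactness, every subsequence has a further subsequence along which $\phi$ converges locally uniformly and the law of $u$ converges weakly. The law of $f$ then converges as well. The limit obeys the bounds in H2, and it has $\Delta=0$ by bounded convergence.

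Letting $t\to\infty$ in Theorem S1 gives $\phi^\star=A\phi+a$, and $A$ is invertible by H3. Under the limit, therefore, $f=\tanh\langle u',\phi^\star-a\rangle$ for a bounded random vector $u'$. Under the truth, $f=\tanh\langle u^\star,\phi^\star\rangle$.

The range of $\phi^\star$ contains an open set. Equality of $m_1$ and $m_2$ in (S1), followed by analytic continuation, gives for all $\xi,\xi'\in\mathbb R^d$
$$\mathbb E\tanh\langle u^\star,\xi\rangle=\mathbb E\tanh\langle u',\xi-a\rangle,$$
$$\mathbb E\big[\tanh\langle u^\star,\xi\rangle\tanh\langle u^\star,\xi'\rangle\big]=\mathbb E\big[\tanh\langle u',\xi-a\rangle\tanh\langle u',\xi'-a\rangle\big].$$
At $\xi=\xi'=a$, the second identity gives $\langle u^\star,a\rangle=0$ almost surely. Since $u^\star\ne0$ almost surely by H3, (S5) forces $a=0$.

All odd Taylor coefficients of $\tanh$ are nonzero. Expanding at the origin, the first identity matches all odd moments of $u^\star$ and $u'$, and the second matches all even moments. Both vectors are bounded, so they have the same law. Every subsequential limit is thus the true law of $f$. ∎

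## S4 Lower bound

*Proof of Theorem 3.* Let $g(u)=(u+u^3)/2$. This is an odd bijection of $[-1,1]$ with $1/2\le g'\le2$. For $j\le d$, set
$$\phi^0_j(x)=\tanh x_j,\qquad\phi^1_j(x)=g(\tanh x_j).$$
For $\iota\in\{0,1\}$, a client of model $\iota$ draws a uniform pair $i\ne j$ in $[d]$ and independent uniform signs $\varsigma,\varsigma'$. With probability one half each, it has
$$f=\tfrac14\big(\varsigma\phi^\iota_i+\varsigma'\phi^\iota_j\big)\qquad\text{or}\qquad f=\tfrac1{\sqrt8}\,\varsigma\,\phi_i^{1-\iota}.$$

*Both types are heads on $\phi^\iota$.* The first has $w=(\varsigma e_i+\varsigma'e_j)/\sqrt2$ and $\tau(u)=u/\sqrt8$ on $[-\sqrt2,\sqrt2]$. The second has $w=\varsigma e_i$, and $\tau$ equal to $g/\sqrt8$ or $g^{-1}/\sqrt8$ on $[-1,1]$. On these intervals, $|\tau|\le1/2$ and $1/6\le\tau'\le1$. The links therefore extend to $\mathrm C^1$ maps from $\mathbb R$ to $[-1,1]$ with $0<\tau'\le1$.

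*The assumptions hold.* H2 and the second part of H3 are immediate. The Jacobians have rank $d$ everywhere, with $\sigma_d(D\phi^\iota)\ge\frac12\min_{j\le d}e^{-2|x_j|}$. By Markov's inequality,
$$\mathbb P(\sigma_d\le1/t)\le2d\,e^{2r^2}(2/t)^r\le(L/t)^r.$$

For H4, let $\operatorname{tr}M=0$. The coordinate directions contribute $\frac1{2d}\sum_{i\ne j}M_{ij}^2$ to $\mathbb E\|Mw\wedge w\|^2$. For $w=(e_i\pm e_j)/\sqrt2$, the component of $Mw$ along $(e_i\mp e_j)/\sqrt2$ is
$$\tfrac12\big(M_{ii}-M_{jj}\pm(M_{ij}-M_{ji})\big).$$
Averaging over signs and pairs, these directions contribute at least $\frac1{4(d-1)}\sum_iM_{ii}^2$. The total is at least $\|M\|_{\rm F}^2/(4d)$, which proves H4 and diversity.

*Three labels cannot separate the models.* By sign symmetry, $m_1=m_3=0$ in both. In both,
$$m_2(x,x')=\frac{\langle\phi^0(x),\phi^0(x')\rangle+\langle\phi^1(x),\phi^1(x')\rangle}{16d}.$$
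The laws of three labelled points therefore coincide, and any estimator has the same distribution under the two models.

*No representation is close to both.* After reordering coordinates, the covariance matrix of $(\phi^0(X),\phi^1(X))$ consists of $d$ copies of one $2\times2$ block. Its least eigenvalue $\lambda_0$ is positive because $g$ is not affine, and it is a universal constant. By the Eckart–Young theorem, approximating these $2d$ functions by affine combinations of any $d$ functions leaves a total squared error of at least $d\lambda_0$. Under one of the two models, the expected error is therefore at least $d\lambda_0/2$. ∎
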